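# How Far Does Chebyshev Acceleration Reach? The Optimal Exponent of Nonnegative Relaxation Schedules for Convex Problems with Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chebyshev-periodical successive over-relaxation (Chebyshev-PSOR) accelerates a nonlinear fixed-point iteration that starts close enough to the fixed point. This study determines how much of that acceleration predetermined nonnegative factors can retain at a given distance. We consider gradient maps of convex 1-smooth functions with $M$-Lipschitz Hessian, in unrestricted dimension, started within distance $R\le 1/M$ of a minimizer. The number of factors needed to guarantee residual $\varepsilon R$, or objective gap $\varepsilon R^2$, is
$$\varepsilon^{-1/2+o(1)}\max\{1,MR/\varepsilon\}^{\gamma_*},$$
where $\gamma_*\approx0.1884$ is defined by a one-variable minimization. The first half proves the lower bound, which implies that the Chebyshev order $T^{-2}$ after $T$ steps requires $MR=O(T^{-2})$. The second half constructs a matching schedule. For fixed $MR\in(0,1]$, the optimal error is $T^{-p_*+o(1)}$ with $p_*\approx1.453$. This exponent lies strictly between the silver exponent $1.271\ldots$ and the Chebyshev exponent $2$.

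## I. Introduction

Over-relaxation is one of the cheapest ways to speed up a fixed-point iteration. It rescales each update by a scalar and stores no earlier iterate. Takabe and Wadayama [1] interpreted the step sizes learned by deep unfolding as Chebyshev steps, and proposed using these steps as periodic relaxation factors for nonlinear maps. When the Jacobian at the fixed point is symmetric and contractive, they showed that a convergent Chebyshev-PSOR sequence eventually contracts at the rate of the linear theory [1, Thm. 3].

That theorem does not say how close the initial point must be, or what other factors could achieve from farther away. Neither question is answered by the two known extreme cases. For convex quadratics, the optimal error after $T$ steps has order $T^{-2}$. For general smooth convex functions, the optimal objective gap has order $T^{-\log_2(1+\sqrt2)}$ [6], [11]. Both classes are invariant under scaling, so the initial distance does not affect the rate. Distance begins to matter when the Jacobian has a given Lipschitz constant.

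The goal of this study is to find the optimal dependence on distance for convex gradient maps with an $M$-Lipschitz Jacobian, within radius $R\le1/M$. The contributions are

1) a lower bound for every predetermined nonnegative schedule, including schedules learned offline, and
2) an explicit recursive schedule that attains the same exponent.

To our knowledge, the best previous bounds for this class at fixed $M$ and $R$ were the silver upper bound and the quadratic lower bound. Both are improved here.

Section II gives the setting and reviews earlier work. Sections III and IV present the lower bound and the construction, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notation and setting

Norms are Euclidean or spectral, and $x_+=\max\{x,0\}$. Let $\mathcal F_M$ consist of the $C^2$ functions $F:\mathbb R^n\to\mathbb R$, for any $n$, that have a minimizer and satisfy
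$$0\preceq\nabla^2F(x)\preceq I,\qquad \|\nabla^2F(x)-\nabla^2F(y)\|\le M\|x-y\|.$$
The map $f(x)=x-\nabla F(x)$ then has a symmetric, $M$-Lipschitz Jacobian with eigenvalues in $[0,1]$. Its relaxed iteration is gradient descent (GD):
$$x^{(k+1)}=x^{(k)}+\omega_k\big(f(x^{(k)})-x^{(k)}\big)=x^{(k)}-\omega_k\nabla F(x^{(k)}).$$

A *schedule* is a list $\omega_0,\dots,\omega_{T-1}\ge0$ with $T\ge1$. It may depend on $\varepsilon$, $M$ and $R$, but not on $F$ or the iterates. We consider two guarantees:
$$\|x^{(T)}-f(x^{(T)})\|\le\varepsilon R,\tag{1}$$
$$F(x^{(T)})-F(x^*)\le\varepsilon R^2.\tag{2}$$
A guarantee must hold for every $F\in\mathcal F_M$, every minimizer $x^*$, and every initial point with $\|x^{(0)}-x^*\|\le R$. Throughout, $0<\varepsilon\le1$ and $0<MR\le1$. By rescaling $x$, the problem depends on $M$ and $R$ only through $MR$.

### B. Brief review of acceleration without momentum

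*1) Chebyshev steps.* Their use for linear problems goes back to Young [2]. Stable orderings were studied in [3], [4], and sensitivity to Hessian variation in [5]. Schedules designed on quadratic models have recently been used to accelerate nonconvex GD [12], [13].

*2) Silver steps.* Altschuler and Parrilo [6] obtained the exponent $\log_2(1+\sqrt2)$ for smooth convex functions. Rules for joining schedules were developed in [7], [8]. Inequality (9) and Lemma 4(b) below are scale-free forms of their certificate and joining rule.

*3) Lower bounds.* Ma and Chen [9] introduced hard functions adapted to the long steps of a schedule. Ye and Liu [10] reached the silver exponent, and Jeong and Hong [11] proved sharpness up to constants. Theorem 2 shows that these bounds fail on $\mathcal F_M$ at fixed $MR\le1$. From [9], [10] we borrow the ideas of passing an overshoot along a chain of coordinates and of bending the trajectory before each overshoot. Here the bending must have bounded third derivatives, so its cost depends on the size of the overshoot.

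### C. The exponent

For $b\in(0,1)$, put $a=(1-b)/(1+b)$, so that $a+ab+b=1$. Let $\gamma(b)\in(0,1/2)$ be the unique solution of
$$a^{1/2+\gamma}+b^{1/2+2\gamma}=1.\tag{3}$$
This function is continuous. It tends to $1/4$ as $b\to0$ and to $1/2$ as $b\to1$, and $\gamma(1/4)<0.19$. Hence
$$\gamma_*:=\min_{0<b<1}\gamma(b)$$
exists and lies in $(0,1/4)$. Numerically, $\gamma_*\approx0.1884$, attained near $b=0.235$. We write $p_*=1/(1/2+\gamma_*)\approx1.453$.

## III. Lower Bound for Relaxation Schedules

**Theorem 1.** *For every $\gamma\in(0,\gamma_*)$ there is $c_\gamma>0$ such that, for $\varepsilon,MR\in(0,1]$, every nonnegative schedule guaranteeing (1) or (2) satisfies*
$$T\ge c_\gamma\,\varepsilon^{-1/2}\max\{1,MR/\varepsilon\}^{\gamma}.$$

In particular, $\varepsilon=O(T^{-2})$ forces $MR=O(T^{-2})$. Nesterov's method [14] attains (2) with $\varepsilon=O(T^{-2})$ at every distance, so the restriction comes from the absence of momentum.

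The theorem is unchanged if the guarantee is required only for strict contractions, with no bound on the condition number. To see this, take $x^*=0$, replace $f$ by $(1-\mu)f$, and let $\mu\downarrow0$.

The proof, in App. D, combines the next three lemmas.

### A. Linear maps limit the number of long steps

**Lemma 1.** *If a schedule guarantees (1) or (2), then $T\ge\varepsilon^{-1/2}/50$. Moreover, for $0<h\le1/\varepsilon$,*
$$\#\{k:\omega_k\ge h\}\le 7T/\sqrt h,\qquad \sum_k\min\{\omega_k,h\}\le14T\sqrt h.$$

The proof is in App. A.

### B. Nonlinear maps pass on an overshoot

Fix $\nu\in(0,1/8]$, and put $\theta=1-2\nu$ and $t_k=\sum_{i<k}\omega_i$. We define *reachable* pairs, each consisting of an index and an amplitude.

The pair $(0,R)$ is reachable. Suppose that $(m,D)$ is reachable, that $m\le l<T$, and that
$$\omega_l^2\ge\sigma/D,\qquad\text{where }\ \sigma=t_l-t_m+\nu\omega_l+1/D.\tag{4}$$
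Then $(l+1,D')$ is reachable whenever $0<D'\le\min\{R,\theta\omega_lD/\sigma\}$.

The rule describes a coordinate that moves at speed about $D/\sigma$ and overshoots at step $l$. The term $1/D$ accounts for the Lipschitz Hessian.

**Lemma 2.** *There are $M_0,c_0>0$, depending only on $\nu$, with the following property. Let $R\le1/M_0$, let $(m,D)$ be reachable, and put $\sigma=t_T-t_m+1/D$. Then some $F\in\mathcal F_{M_0}$ with minimizer $0$, in dimension at most $T+2$, and some initial point of norm $R$ satisfy*
$$\|\nabla F(x^{(T)})\|\ge\theta D/\sigma,\qquad F(x^{(T)})-F(0)\ge c_0D^2/\sigma.$$

The construction is in App. B.

### C. The inequality that determines the exponent

Put $\alpha=1/2+\gamma$, $\beta=1/2+2\gamma$ and $\zeta=(\nu/\theta)^\beta$.

**Lemma 3.** *Let $0<\gamma<\gamma_*$, and let $\nu$ be sufficiently small in terms of $\gamma$. Suppose that the pairs $(D_i,y_i)$, $0\le i\le N$, satisfy $D_i>0$, $y_i\ge0$, $y_N>0$ and*
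$$D_my_l\le\sum_{i=m}^lD_iy_i+\frac1\theta\sum_{i=m}^{l-1}D_{i+1}y_i\qquad(m<l).\tag{5}$$
*Then*
$$D_0^\beta y_N^\alpha\le D_N^\beta y_N^\alpha+\sum_{i<N}\big(D_i^\beta-\zeta D_{i+1}^\beta\big)_+\,y_i^\alpha.\tag{6}$$

In the application, $D_i$ is an amplitude and $1/y_i$ is a gradient size. Appendix C uses concavity to reduce the lemma to two pairs, where (3) appears.

## IV. A Schedule That Attains the Exponent

**Theorem 2.** *For every $\eta>0$ there is $C_\eta$ such that, for $\varepsilon,MR\in(0,1]$, one positive schedule guarantees both (1) and (2) with*
$$T\le C_\eta\,\varepsilon^{-1/2-\eta}\max\{1,MR/\varepsilon\}^{\gamma_*}.\tag{7}$$
*For every initial point within distance $R$ of $x^*$, it also satisfies*
$$\|\nabla F(x^{(T)})\|\le\varepsilon\|x^{(0)}-x^*\|.\tag{8}$$

In this section, $a$ and $b$ are values attaining $\gamma_*$.

### A. Joining two schedules

Write $x\xrightarrow{t}x'$ if, for all $y$,
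$$t\big(F(x')-F(y)\big)+\frac{t^2}2\|\nabla F(x')\|^2+\frac12\|x'-y\|^2\le\frac12\|x-y\|^2.\tag{9}$$
Taking $y=x^*$ shows that $x^{(0)}\xrightarrow{1/\varepsilon}x^{(T)}$ implies (1), (2) and (8).

**Lemma 4.** *Let $\omega,t>0$, and suppose that $z-\omega\nabla F(z)\xrightarrow{t}x'$.*

*(a) We have $\|\nabla F(x')\|\le\max\{1,\omega/t\}\,\|\nabla F(z)\|$.*

*(b) If also $x\xrightarrow{aS}z$, $\omega=abS$ and $t=bS$, then $x\xrightarrow{S}x'$.*

The proof is in App. E.

### B. Chebyshev-type blocks

For a list of factors $\omega_i$, put $P(\lambda)=\prod_i(1-\omega_i\lambda)$. Let $P_{<i}$ and $P_{>i}$ be the products over the indices before and after $i$.

**Lemma 5.** *For every $\eta>0$ there are $r,C>1$ and lists $W_0,W_1,\dots$ of positive factors with the following properties. The list $W_j$ has sum $s=r^j$ and at most $2s^{1/2+\eta}$ entries. For every $K\ge C(j+1)^3$, it satisfies:*

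*(a) $0\le P(\lambda)\le1/(1+s\lambda)$ on $[0,1]$.*

*(b) $\sum_i\omega_i\max_{\lambda\in[0,1]}(\lambda+1/s)|P_{>i}(\lambda)|\le K$.*

*(c) If $0\preceq H\preceq I$, $\xi_0=0$, and $\xi_{i+1}=\xi_i-\omega_i(H\xi_i+w_i)$ with $\|w_i\|\le1$, then for every $i$,*
$$\sum_{k\ge i}\|\xi_{k+1}-\xi_k\|\le K\sum_{k\ge i}\omega_k.$$

The lists are constructed in App. F.

Joining requires (9) exactly, so an additive Taylor error would not suffice. The next lemma bounds the error of a block by the decrease it produces in the squared gradient norm.

**Lemma 6.** *Let $F\in\mathcal F_M$, and let $W_j$ take $x$ to $x'$. With $s$ and $K$ as in Lemma 5, suppose that $Ms^2\|\nabla F(x)\|\le1/(2000K^3)$. Then*
$$\Gamma:=\|\nabla F(x)\|^2-\|\nabla F(x')\|^2\ge0,$$
*and (9) holds with $t=s$ after $136K^2s^2\Gamma$ is added to its right side.*

The proof is in App. G.

### C. The schedule

Choose $K=O(\log^3(2/\varepsilon))$ valid for all $r^j\le1/\varepsilon$, and put $\Lambda=1000K^2/a$. We define a list $\Omega(S,D)$ with sum $S$.

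If $MDS>1$, set
$$\Omega(S,D)=\big(\ \Omega(aS,D),\ \ abS,\ \ \Omega(bS,bD)\ \big).\tag{10}$$

If $MDS\le1$, we call $\Omega(S,D)$ a *leaf* and build it from left to right. While its current sum $t$ is below $S$, append the largest $W_j$ with $r^j\le\min\{t/\Lambda,S-t\}$. If no such block exists, append the single factor $\min\{1,S-t\}$.

The schedule of Theorem 2 is $\Omega(1/\varepsilon,R)$; the proof is in App. H. The improvement over the silver exponent uses the smaller amplitude $bD$ in the right part of (10). The map is closer to linear there, so Chebyshev-type blocks apply sooner.

### D. Contractions and affine composite maps

Suppose in addition that $\nabla^2F\succeq I/\kappa$, and take $\varepsilon=1/(2\kappa)$. By (8), repeating the schedule halves the distance to $x^*$ in every period. This gives a PSOR method on the whole ball of radius $R$, with period
$$O\big(\kappa^{1/2+\eta}\max\{1,MR\kappa\}^{\gamma_*}\big).$$

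Theorem 2 also covers the componentwise composite maps $g(Ax+c)$ studied in [1], provided that $0\prec A\preceq I$, $0\le g'\le1$, $g'$ is $M$-Lipschitz, and a fixed point exists. In the variable $A^{1/2}x$, the Jacobian is $A^{1/2}\operatorname{diag}(g')A^{1/2}$. It is symmetric and $M$-Lipschitz, with eigenvalues in $[0,1]$. Distances and residuals are then measured in that variable.

## V. Conclusion

For convex gradient maps with an $M$-Lipschitz Jacobian and $MR\le1$, Theorems 1 and 2 determine the optimal number of predetermined nonnegative factors up to $\varepsilon^{-o(1)}$. The Chebyshev exponent persists up to $MR\approx T^{-2}$. Beyond that scale the optimal exponent decreases, reaching $p_*\approx1.453$ at constant $MR$.

The lower bound does not cover negative, randomized or adaptive factors, a fixed dimension, or a prescribed condition number. These cases, and the transition to the silver exponent for $MR\gg1$, are not settled here.

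## Appendix A: Proof of Lemma 1

Let $P(\lambda)=\prod_k(1-\omega_k\lambda)$. Testing $F(x)=\lambda x^2/2$ gives $|\lambda P(\lambda)^j|\le2\varepsilon$ on $[0,1]$, with $j=1$ under (1) and $j=2$ under (2).

By the Bernstein–Walsh inequality, a polynomial of degree $d$ bounded by 1 on $[0,1]$ has modulus at most $e^{2d\sqrt{|\lambda|}}$ at any complex $\lambda$. Here $d\le2jT$. Jensen's formula for $P$ on the circle $|\lambda|=e/h$ therefore gives
$$j\,\#\{k:\omega_k\ge h\}\le\log(2\varepsilon h/e)+4jT\sqrt{e/h}.$$

For $h\le1/\varepsilon$ the logarithm is negative, which proves the counting bound. Integrating that bound over $(0,h]$ proves the bound on the sum. Finally, the right side is nonnegative at $h=1/\varepsilon$, so $T\ge\varepsilon^{-1/2}/50$. ∎

## Appendix B: Proof of Lemma 2

Fix a smooth convex function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. Constants in this appendix depend only on $\nu$. We first construct the bend.

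**Lemma 7.** *There are $p\in(0,\nu(1-\nu)]$, $q\in[\theta,1]$ and $c,C>0$ with the following property. For every finite list of nonnegative steps with sum $s\le1$, there is a smooth convex $u:\mathbb R^2\to\mathbb R$ such that:*

*(i) its derivatives of orders one to three are bounded by $C$, and $\nabla u\in[p,1-\nu]\times[-q,0]$ everywhere;*

*(ii) GD from $(1,0)$ with these steps never increases $u$, and ends at a point $z$ with $\nabla u(z)=(p,-q)$ and $u(z)\ge u(0)+c$.*

*Proof.* Take a large integer $J$, and put $\vartheta=(\arccos\nu)/J$. For $0\le k\le J$, let
$$v_k=(1-\nu)(\cos\vartheta)^{2k}(\cos k\vartheta,-\sin k\vartheta).$$
Write $v_J=(p,-q)$ and $d_k=v_k-v_{k-1}$. For large $J$ we have $q\ge\theta$. Both components of $d_k$ are nonpositive; for the second, use $\sin k\vartheta-\sin(k-1)\vartheta\ge\nu\vartheta\ge\sin^2\vartheta$.

For $j\le k$, we have $\cos^2\vartheta\cos((k-j)\vartheta)<\cos((k-1-j)\vartheta)$. Hence there is $\chi>0$ with
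$$\langle d_k,v_j\rangle\le-\chi\qquad(j\le k).\tag{11}$$

If $s\le p/2$, take $u(x)=\langle v_J,x\rangle$. Then $u(z)-u(0)\ge p-s\ge p/2$.

Now let $s>p/2$. Choose $0<\mu\le p\nu/2$ with $\chi(1-\mu)-4\mu\ge\chi/2$. Put $\tau_k=(1-\mu^k)s$ and $w=\chi\mu^Jp/4$. Define
$$u_0(x)=\langle v_0,x\rangle,\qquad u_k(x)=u_{k-1}(x)+w\,\psi\big(\ell_k(x)/w\big),$$
where $\ell_k(x)=\langle d_k,x-z_{k-1}(\tau_k)\rangle$. Here $z_k(t)$, $0\le t\le s$, is the polygonal GD path for $u_k$, parametrized by the cumulative step size.

Every gradient has the form $v_0+\sum_j\lambda_jd_j$ with $\lambda_j\in[0,1]$. Thus $u=u_J$ satisfies (i), and every path has speed at most 2.

We prove three claims by induction on $k$:

- The path $z_k$ agrees with $z_{k-1}$ up to time $\tau_k$.
- The gradient of $u_k$ along $z_k$ lies in $\operatorname{conv}\{v_0,\dots,v_k\}$.
- After time $\tau_{k+1}$, we have $\ell_k\ge w$ on any path of speed at most 2 that agrees with $z_k$ up to that time.

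By (11), $\ell_k$ increases along $z_{k-1}$, so it is nonpositive up to time $\tau_k$. The new term has zero gradient there, which proves the first claim. After $\tau_k$, the third claim for $j<k$ shows that all earlier terms have $\psi'=1$. The gradient then lies on the segment $[v_{k-1},v_k]$, which proves the second.

By (11) again, $\ell_k$ reaches at least $\chi(1-\mu)\mu^ks$ at time $\tau_{k+1}$. It can later decrease by at most $4\mu^{k+1}s$. This proves the third claim.

Consequently $\nabla u(z)=v_J$ at $z=z_J(s)$. Any two gradients of $u$ have nonnegative inner product, so $u$ does not increase along the path. The first coordinate of $z$ is at least $\nu$. The second lies in $[0,\mu]$, because the path is horizontal until time $\tau_1$. By (i), $u(z)-u(0)\ge p\nu-\mu\ge p\nu/2$. ∎

*Proof of Lemma 2.* We may assume $c\le p^2$. Let
$$(m_1,D_1)=(0,R),\ \dots,\ (m_k,D_k)=(m,D)$$
be the pairs through which $(m,D)$ is reached. For $i<k$, put $l_i=m_{i+1}-1$ and let $\sigma_i$ be the corresponding value in (4). Put $l_k=T$ and $\sigma_k=\sigma$. Note that $\sigma_iD_i\ge1$.

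Apply Lemma 7 to the steps $\omega_j/\sigma_i$, $m_i\le j<l_i$. Call the resulting function $u_i$ and the endpoint $z_i=(z_{i,1},z_{i,2})$. Put $w_i=c/\sqrt{\sigma_iD_i}$ for $i<k$, and $w_k=c$. Define offsets by $o_1=0$ and
$$o_{i+1}=D_i(z_{i,2}+q\omega_{l_i}/\sigma_i)-D_{i+1}\ \ge\ D_iz_{i,2}\ \ge\ 0.$$
On $\mathbb R^{k+1}$, let $F=\sum_{i=1}^kF_i$, where
$$F_i(x)=\frac{D_i^2w_i}{\sigma_i}\,\psi\!\left(1+\frac{u_i\big((x_i-o_i)/D_i,\ x_{i+1}/D_i\big)-u_i(z_i)}{w_i}\right).$$

*Membership in the class.* Each $F_i$ is convex and nonnegative. It vanishes when $x_i\le o_i$ and $x_{i+1}\ge0$, because there $u_i\le u_i(0)\le u_i(z_i)-c$. So $0$ is a minimizer of $F$.

The second derivatives of $F_i$ are $O(1/(\sigma_iw_i))=O(D_i)$. Its third derivatives are $O(1/(\sigma_iD_iw_i^2))=O(1)$. Terms whose indices have the same parity use disjoint coordinates. Hence $F\in\mathcal F_{M_0}$ whenever $R\le1/M_0$, for a suitable $M_0$.

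*The trajectory.* Start at $(R,0,\dots,0)$. We show by induction that, at the iterates $m_i,\dots,l_i$, only $F_i$ has nonzero gradient, and the two arguments of $u_i$ follow the path of Lemma 7.

Along that path $u_i\ge u_i(z_i)$, so the derivative of $\psi$ equals 1 and the scaled iteration is GD on $u_i$. The coordinate $x_{i+1}$ increases from $0$ and stays at most $o_{i+1}$, so all later terms vanish. For $i<k$, step $l_i$ takes $x_{i+1}$ to $o_{i+1}+D_{i+1}$, which is the initial condition of the next stage.

During stage $i$, including step $l_i$ when $i<k$, the first argument of $u_i$ decreases by at most
$$(1-\nu)(t_{l_i}-t_{m_i}+\nu\omega_{l_i})/\sigma_i<1,$$
where the last term in the parentheses is omitted for $i=k$. Thus $x_i\ge o_i$ from the start of stage $i$ onward.

It remains to check that $F_i$ vanishes after step $l_i$. From then on, the first argument of $u_i$ stays at $z_{i,1}-p\omega_{l_i}/\sigma_i$. The second is at least $z_{i,2}$, because $x_{i+1}\ge o_{i+1}$. By Lemma 7(i) and (4),
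$$u_i\le u_i(z_i)-p^2\omega_{l_i}/\sigma_i\le u_i(z_i)-w_i.$$
So $F_i$ and its gradient vanish, which completes the induction.

At the last iterate, $\|\nabla F\|\ge qD/\sigma$ and $F=c\,\psi(1)D^2/\sigma$. ∎

## Appendix C: Proof of Lemma 3

**Two pairs.** We claim that, for small $\nu$,
$$(1-\zeta b^\beta)_+a^\alpha+b^\beta\ge1\quad\text{if }a,b\ge0\text{ and }a+b+ab/\theta\ge1.\tag{12}$$
This is immediate for $b\ge1$. For $b<1$, it suffices to take $a=(1-b)/(1+b/\theta)$. We have $\zeta\le1/2$ and $a\ge\max\{1-3b,(1-b)/3\}$.

Near $b=0$, the left side of (12) is at least $1-3b+b^\beta/2$. Near $b=1$, it is at least $b+\frac12((1-b)/3)^\alpha$. Since $\alpha,\beta<1$, both expressions are at least 1 on neighborhoods independent of $\nu$.

On the remaining compact interval, the inequality is strict at $\nu=0$, because $\gamma<\gamma_*$. Continuity proves the claim. Taking $a=y_0/y_1$ and $b=D_1/D_0$ gives (6) for $N=1$.

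**Induction.** Let $N\ge2$. Fix all $D_i$ and $y_N$. The constraints (5) and $y_i\ge0$ define a polyhedron in the variables $y_0,\dots,y_{N-1}$. The right side of (6) is concave and coordinatewise nondecreasing, so its minimum is attained at a vertex. At a vertex, at least $N\ge2$ constraints are equalities. One of them therefore differs from (5) with $(m,l)=(0,N)$.

*Case 1: some $y_i$ is zero.* Take the largest such $i$. Constraint (5) for $(i,i+1)$ gives $D_i\le D_{i+1}$. Deleting pair $i$ thus preserves (5). It does not increase the right side of (6), and it does not decrease the left side. The induction hypothesis applies.

*Case 2: all $y_i$ are positive, and (5) is an equality for some $(m,l)\ne(0,N)$.* Replace the pairs $m,\dots,l$ by the single pair $(D_m,y_l)$. The equality ensures that (5) is preserved. The induction hypothesis for the replaced pairs gives
$$D_m^\beta y_l^\alpha\le D_l^\beta y_l^\alpha+\sum_{i=m}^{l-1}(D_i^\beta-\zeta D_{i+1}^\beta)_+y_i^\alpha.$$
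If $l<N$, subtract $\zeta D_{l+1}^\beta y_l^\alpha$ from both sides and take positive parts. In either case, the replacement does not increase the right side of (6). The induction hypothesis for the shortened list finishes the proof. ∎

## Appendix D: Proof of Theorem 1

Fix $\gamma<\gamma_*$ and choose $\nu$ as in Lemma 3. Rescale $x$ so that $M=M_0$. Constants below depend only on $\gamma$.

By Lemma 2 and $D\le R$, either guarantee implies that every reachable $(m,D)$ satisfies $\sigma\ge D^2Y/R$. Here $\sigma=t_T-t_m+1/D$ and $Y=c_1/(\varepsilon R)$, for a constant $0<c_1\le1$. The arithmetic–geometric mean inequality gives
$$(\sigma+RY/4)/D\ge Y.\tag{13}$$
If $R<3\varepsilon/c_1$, the theorem follows from Lemma 1. We may therefore assume that $R^{-2}\le Y$ and $3Y\le\varepsilon^{-2}$.

**Step 1: a lower envelope.** Associate with a reachable pair $(m,D)$ the line $t\mapsto(t-t_m+1/D)/D$. Let $m_0$ be the largest index for which $(m_0,R)$ is reachable, and let $\phi_{m_0}$ be its line.

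For $m_0\le l<T$, put
$$z_l=\phi_l(t_l+\nu\omega_l),\qquad A_l=\theta\omega_l/z_l.$$
Call step $l$ *long* if $\theta^2\omega_l^2\ge z_l$, and *short* otherwise.

For a long step, (4) holds for the line attaining $z_l$. Maximality of $m_0$ then gives $A_l<R$, and $(l+1,A_l)$ is reachable. Let $\phi_{l+1}$ be the minimum of $\phi_l$ and the line of this pair. For a short step, put $\phi_{l+1}=\phi_l$.

The line attaining $\phi_l(\tau)$, for $\tau\ge t_l$, has slope $1/D$ and value at least $1/D^2$. Thus, for $t_l\le\tau\le t$,
$$\phi_l(\tau)\ge R^{-2},\qquad \phi_l(t)\le\phi_l(\tau)+(t-\tau)\sqrt{\phi_l(\tau)}.\tag{14}$$

Write $\rho=\sqrt{\phi_l(t_l)}$. A short step satisfies $\theta^2\omega_l^2<\rho^2+\nu\omega_l\rho$, so $\omega_l\le2\rho$. A long step satisfies $A_l^{-2}\le z_l\le\phi_l(t_{l+1})$, so
$$\phi_{l+1}(t_{l+1})=A_l^{-2}.\tag{15}$$
It also satisfies $1/A_l\le(1+\nu/\theta)\rho$, by (14). In both cases, $\phi_{l+1}(t_{l+1})\le3\rho^2$.

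Let $l_*\ge m_0$ be the first index with $\phi_{l_*}(t_{l_*}+RY/4)\ge Y$. It exists by (13). Then $\phi_l(t_l)\le3Y$ for all $m_0\le l\le l_*$.

**Step 2: a list of pairs.** Remove the open time intervals of the long steps from $[t_{m_0},t_{l_*}]$. This leaves closed intervals, possibly single points, which we call *runs*. A single envelope $\phi$ is in use on each run.

Mark the left endpoint of each run. From a mark $\tau$, advance by $\sqrt{\phi(\tau)}$, stopping at the right endpoint if it comes first, and mark the new point. Repeat until the right endpoint is marked.

List the following pairs in order of their times:

- for each mark $\tau$, the pair $(\phi(\tau)^{-1/2},\phi(\tau))$, at time $\tau$;
- for each long step $l<l_*$, the pair $(\nu A_l/\theta,\ z_l)$, at time $t_l+\nu\omega_l$;
- the final pair $(R/4,Y)$, at time $t_{l_*}+RY/4$.

Call the list $(D_i,y_i)$ and the times $\tau_i$. Then $D_0=R$, and
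$$\tau_{i+1}-\tau_i\le D_{i+1}y_{i+1}+D_{i+1}y_i/\theta.$$
Indeed, the first term suffices within a run, and also on arrival at a pair of the second or third kind. On leaving a pair of the second kind, the second term equals $\omega_l$, by (15).

Suppose pair $m$ comes from a mark. Later envelopes are no larger, so (14) gives $D_my_l\le D_my_m+\tau_l-\tau_m$. This implies (5). If pair $m$ is of the second kind, then $D_m=(\nu/\theta)D_{m+1}\le D_{m+1}$, and (5) follows from the constraint starting at $m+1$.

Apply Lemma 3. Pairs of the second kind contribute zero, by the definition of $\zeta$. The final pair contributes at most $\frac12R^\beta Y^\alpha$. Since $\alpha-\beta/2=1/4$, we obtain
$$\tfrac12R^\beta Y^\alpha\le\sum_{\text{marks }\tau}\phi(\tau)^{1/4}.\tag{16}$$

**Step 3: counting marks.** Every mark satisfies $1/R\le\sqrt{\phi(\tau)}\le\sqrt{3Y}\le1/\varepsilon$. Fix $h$ in this range, and consider the marks with $h\le\sqrt{\phi(\tau)}<2h$.

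Such a mark, unless it is one of the last two in its run, starts an interval of length $\sqrt{\phi(\tau)}\ge h$ inside the run. By (14), $\phi<8h^2$ on that interval. Every step overlapping its interior is short, and hence smaller than $6h$. The intervals have disjoint interiors, so Lemma 1 bounds their number by $84T/\sqrt h$.

If the mark is one of the last two before a long step $l$, then $\omega_l\ge\sqrt{z_l}\ge h$. Lemma 1 allows at most $14T/\sqrt h$ such marks. The last run adds at most $2\le100T/\sqrt h$ more.

Each dyadic range therefore contributes $O(T)$ to (16), and there are $O(\log(R/\varepsilon))$ ranges. Hence
$$\varepsilon^{-1/2}(R/\varepsilon)^\gamma\le C\,T\log(R/\varepsilon).$$
Applying this with a slightly larger $\gamma<\gamma_*$ absorbs the logarithm. ∎

## Appendix E: Proof of Lemma 4

Put $G=\|\nabla F(z)\|$, $G'=\|\nabla F(x')\|$ and $\Delta=F(z)-F(x')$. Taking $y=z$ in (9) gives
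$$t^2G'^2\le\omega^2G^2+2t\Delta-\|x'-z\|^2.\tag{17}$$
Add the inequalities (9) for $y=z$ and $y=x'$, and use $\langle\nabla F(z),x'-z\rangle\le-\Delta$. This gives
$$t^2G'^2\le\omega^2G^2+(t-\omega)\Delta.\tag{18}$$

(a) If $\Delta\le0$, use (17). If $0<\Delta\le(t+\omega)G^2$, use (18). Otherwise, convexity gives $\|x'-z\|\ge\Delta/G$, and the right side of (17) is at most $t^2G^2$.

(b) Put $z^+=z-\omega\nabla F(z)$. By convexity,
$$\omega(F(z)-F(y))+\tfrac12\|z^+-y\|^2\le\tfrac12\|z-y\|^2+\tfrac12\omega^2G^2.$$
Add this inequality, the two assumed instances of (9), and $c$ times (18), where $c=(1-b^2)/(2b^2)$. We have
$$c(t-\omega)=aS+\omega,\qquad 2c\omega^2=(aS)^2-\omega^2,\qquad (1+2c)t^2=S^2.$$
So the terms in $F(z)$ and $G^2$ cancel, and what remains is $x\xrightarrow{S}x'$. ∎

## Appendix F: Proof of Lemma 5

Fix an odd integer $m\ge3$. Constants in this appendix depend on $m$. Put
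$$c_k=\cot^2(k\pi/m),\qquad r=m+2+\sum_{k=1}^{m-1}c_k=\frac{m^2+8}{3},\qquad s_j=r^j.$$
Define $W_0=(1)$ and
$$W_{j+1}=(W_j,\,W_j,\,c_1s_j,\,W_j,\,c_2s_j,\,\dots,\,W_j,\,c_{m-1}s_j,\,W_j,\,W_j).\tag{19}$$
There are $m+2$ copies of $W_j$ in (19). Thus $W_j$ is a palindrome with sum $s_j$ and at most $2(m+2)^j$ entries. Choose $m$ so that $m+2\le r^{1/2+\eta}$. Write $P_j$ for the polynomial of $W_j$.

**(a)** Let $Q(z)=\prod_k(1-c_kz)$. With $z=\tan^2\vartheta$ and $0<\vartheta<\pi/2$,
$$\frac{Q(z)}{(1+z)^{m-1}}=\frac{\sin^2m\vartheta}{m^2\sin^2\vartheta}\le\frac1{1+\frac{m^2-1}3\sin^2\vartheta}.$$
To check the inequality, consider
$$m^2\csc^2m\vartheta-\csc^2\vartheta=\sum_{k=1}^{m-1}\csc^2(\vartheta+k\pi/m).$$
This function is even and convex on $|\vartheta|<\pi/m$, with value $(m^2-1)/3$ at zero. For $\pi/m\le\vartheta\le\pi/2$, it is at least $3m^2/4$.

It follows that $0\le Q(z)(1+z)^{-m}\le1/(1+(r-2)z)$. Since $P_{j+1}(\lambda)=P_j(\lambda)^{m+2}Q(s_j\lambda)$, induction proves (a).

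**(b)** Consider a nonempty initial string of whole items in (19). If it contains $k$ inserted factors, it contains at least $k+1$ copies of $W_j$. With $C_0=\prod_k\max\{1,c_k\}$, its polynomial therefore has modulus at most $C_0/(1+s_j\lambda)$. That modulus is also at most 1 when $s_j\lambda\le1/C_0$.

Every $P_{<i}$ is a product of at most one such polynomial per level. For a given $\lambda$, only boundedly many levels can contribute a factor above 1 in modulus. So $|P_{<i}|\le C_1$, uniformly in $i$ and $j$.

Let $B_j$ be the sum in (b). By palindromy, it is unchanged when $P_{>i}$ is replaced by $P_{<i}$. An index of $W_{j+1}$ outside the first copy of $W_j$ satisfies $|P_{<i}|\le C_0C_1/(1+s_j\lambda)$. Hence $B_{j+1}\le B_j+rC_0C_1$, and $1\le B_j\le C(j+1)$.

**(c)** Let $L_j$ be the supremum of the total path length of $\xi$ over $W_j$, started from zero. Suppose that a copy of $W_j$ is entered at $\xi$ and left at $\xi'$. By superposition, (a) and (b), its path length is at most $L_j+B_j\|\xi\|$, and
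$$\|(I+s_jH)\xi'\|\le\|\xi\|+s_jB_j.$$
An inserted step following it has length at most $c_k(\|s_jH\xi'\|+s_j)$.

Now run (19) from zero. It has boundedly many items, so each item is entered with $\|\xi\|\le Cs_jB_j$, and each copy is left with $\|H\xi'\|\le CB_j$. Thus
$$L_{j+1}\le(m+2)L_j+Cs_jB_j^2.$$
Since $m+2\le r$, we get $L_j\le C(j+1)^3s_j$.

For $l\le j$, let $\xi^{[l]}$ be the state at the start of the final copy of $W_l$ in $W_j$. In particular $\xi^{[j]}=0$. The steps from $\xi^{[l+1]}$ to $\xi^{[l]}$ have polynomial $P_l^{m+1}Q(s_l\lambda)\in[0,1]$, and they end with a copy of $W_l$. Therefore $\|H\xi^{[l]}\|\le\|H\xi^{[l+1]}\|+CB_l$, and so $\|H\xi^{[l]}\|\le C(j+1)^2$.

The path length over that final copy is at most
$$L_l+C_1s_l\|H\xi^{[l]}\|\le C(j+1)^3s_l.$$
Given a nonempty suffix of $W_j$, take the least $l$ whose final copy contains it. The suffix has sum at least $s_l/r$, which proves (c). ∎

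## Appendix G: Proof of Lemma 6

Let the iterates be $x_0=x,\dots,x_N=x'$, with gradients $g_i$ and cumulative step sizes $t_i$. Put $G=\|g_0\|$ and $H=\nabla^2F(x_0)$. The case $G=0$ is trivial.

**Step 1: localization.** The vectors $x_i-x_0$ follow the recursion in Lemma 5(c), with forcing of norm at most $G+\frac M2\|x_i-x_0\|^2$. By induction, this forcing is at most $2G$, and $\|x_i-x_0\|\le2KsG$. On the ball of that radius,
$$\|\nabla^2F-H\|\le\mu:=2MKsG,\qquad \mu s\le10^{-3}K^{-2}.$$

**Step 2: errors relative to the chord.** Define
$$\bar g=\frac{x_0-x_N}s,\qquad d=g_0-g_N,\qquad \rho=\bar g-g_N,$$
$$E=\langle d,x_0-x_N\rangle\ge0,\qquad \Xi^2=E/s+\|d\|^2.$$
Put $\tau_i=t_i/s$, $z_i=x_0-t_i\bar g$ and $\xi_i=x_i-z_i$. Then $\xi_0=\xi_N=0$.

By convexity, the function
$$J(u)=(1-\tau_i)F(x_0+u)+\tau_iF(x_N+u)-F(z_i+u)$$
is nonnegative everywhere, and $J(0)\le\tau_i(1-\tau_i)E\le E/4$. Its Hessian has norm at most $2\tau_i(1-\tau_i)M\|x_0-x_N\|\le\mu/2$. Glaeser's inequality states that a nonnegative function with $L$-Lipschitz gradient satisfies $\|\nabla J\|^2\le2LJ$. Hence $\|\nabla J(0)\|^2\le\mu E/4$, and
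$$g_i=g_N+(1-\tau_i)d+H\xi_i+e_i,\qquad \|e_i\|\le\tfrac12\sqrt{\mu E}+\mu\|\xi_i\|.\tag{20}$$
Since $\xi_{i+1}=\xi_i-\omega_i(g_i-\bar g)$, the vectors $\xi_i$ follow the recursion in Lemma 5(c) with
$$w_i=-\rho+(1-\tau_i)d+e_i.$$

Summation by parts gives
$$U(\lambda):=\sum_i\omega_iP_{>i}=\frac{1-P}\lambda,\qquad \sum_i\omega_i(1-\tau_i)P_{>i}=U\Theta,$$
where $\Theta(\lambda)=\dfrac1{s\lambda}-\dfrac P{1-P}$, extended continuously to zero. Lemma 5(a), together with $P\ge1-s\lambda$ for $s\lambda\le1$, implies
$$0<1/U\le\lambda+1/s,\qquad 0\le\Theta\le\min\{1,1/(s\lambda)\}.$$

The condition $\xi_N=0$ reads $\sum_i\omega_iP_{>i}(H)w_i=0$. With $\bar e=\max_i\|e_i\|$, Lemma 5(b) therefore yields
$$\rho=\Theta(H)d+e,\qquad\|e\|\le K\bar e.$$
It follows that $\|w_i\|\le2\Xi+2K\bar e$. By Lemma 5(c) and (20),
$$\bar e\le\tfrac12\sqrt{\mu s}\,\Xi+\mu sK(2\Xi+2K\bar e).$$
The bound on $\mu s$ gives $K\bar e\le\Xi/16$. Consequently
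$$\|e\|\le\Xi/16,\qquad\|\rho\|\le2\Xi,\qquad\|w_i\|\le3\Xi.$$

**Step 3: decrease of the gradient.** The average Hessian $\bar H$ along the chord satisfies $0\preceq\bar H\preceq H+\mu I$ and $d=\bar H(x_0-x_N)$. Hence $E\ge\langle d,(H+\mu I)^{-1}d\rangle$. For all $z\ge0$,
$$\frac{3}{2(z+1/5)}+1-2\min\{1,1/z\}\ge\frac14.$$
Apply this with $z=s\lambda$, using $\mu s\le1/5$. We obtain
$$\Gamma=\frac{2E}s+\|d\|^2-2\langle d,\rho\rangle\ge\frac E{2s}+\frac{\|d\|^2}4-2\|d\|\|e\|\ge\frac{\Xi^2}8.$$

**Step 4: inequality (9).** Fix $y$. Convexity gives
$$F(x_N)-F(y)+\langle g_i,y-x_N\rangle\le\langle g_i-g_N,x_i-x_N\rangle.$$
The right side is nonnegative, so we may multiply it by $s/(s-t_i)\ge1$. Sum over $i<N$ with weights $\omega_i$, and use $x_i-x_N=(s-t_i)\bar g+\xi_i$. This shows that the left side of (9) exceeds its right side by at most
$$\frac{s^2}2\|\rho\|^2+\sum_{i<N}\frac{s\,\omega_i}{s-t_i}\langle g_i-g_N,\xi_i\rangle.\tag{21}$$

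Lemma 5(c) and $\xi_N=0$ give $\|\xi_i\|\le3K\Xi(s-t_i)$. They also give
$$\sum_i\omega_i\|g_i-g_N\|\le\sum_i\|\xi_{i+1}-\xi_i\|+s\|\rho\|\le5Ks\Xi.$$
So (21) is at most $17K^2s^2\Xi^2\le136K^2s^2\Gamma$. ∎

## Appendix H: Proof of Theorem 2

We prove the following claim by induction over the recursion (10). Suppose that the starting point $x$ satisfies
$$x\xrightarrow{t}x',\ t>0\quad\Longrightarrow\quad\|\nabla F(x')\|\le\frac D{\min\{t,aS\}}.\tag{22}$$
Then $\Omega(S,D)$ takes $x$ to a point $x'$ with $x\xrightarrow{S}x'$.

At the root, (22) holds with $D=R$, by taking $y=x^*$ in (9). The claim therefore gives (1), (2) and (8).

**Internal nodes.** Condition (22) implies the same condition for $\Omega(aS,D)$. This left part thus ends at a point $z$ with $x\xrightarrow{aS}z$ and $\|\nabla F(z)\|\le D/(aS)$.

By Lemma 4(a), the point after the factor $abS$ satisfies (22) with the bound $bD/\min\{t,abS\}$. This is the condition required for $\Omega(bS,bD)$. Lemma 4(b) joins the two parts.

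**Leaves.** Suppose that the pieces used so far have sum $t$ and end at $z$, with $x\xrightarrow{t}z$. This holds trivially at $t=0$. Let the next piece have sum $s$ and end at $z'$. Put $\Gamma=\|\nabla F(z)\|^2-\|\nabla F(z')\|^2$.

If the piece is a single factor $s\le1$, smooth convexity gives $\Gamma\ge0$ and
$$F(z)-F(z')\ge\tfrac s2\big(\|\nabla F(z)\|^2+\|\nabla F(z')\|^2\big).$$
Together with convexity, this yields (9) for the piece, with error $e=0$.

If the piece is a block, then $s\le t/\Lambda$. By (22) and $MDS\le1$,
$$Ms^2\|\nabla F(z)\|\le\frac{MDt}{a\Lambda^2}\le10^{-6}K^{-4}.$$
Lemma 6 gives $\Gamma\ge0$ and (9) for the piece, with error $e=136K^2s^2\Gamma$.

In either case, adding the inequalities of the piece for $y=z$ and $y=z'$ gives
$$F(z')-F(z)+s\|\nabla F(z')\|^2\le2e/s.$$
When $(t,z)$ is replaced by $(t+s,z')$, the left side of (9) therefore changes by at most
$$e(1+2t/s)-t^2\Gamma/2\le0.$$
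For a block, the last inequality uses $s\le t/(1000K^2)$. Thus $x\xrightarrow{t+s}z'$, and the claim follows.

**Number of factors.** A leaf uses at most $\Lambda+2$ single factors outside its blocks. Each block either multiplies $t$ by at least $1+1/(r\Lambda)$, or multiplies $S-t$ by at most $1-1/r$. So a leaf has $O(\Lambda\log(2/\varepsilon))$ pieces.

Every leaf has $S\ge ab^2$. Indeed, a leaf at the root has $S\ge1$, and any other leaf satisfies $MDS\ge ab^2$ and $MD\le1$. By Lemma 5, a leaf therefore contains at most $C_\eta\varepsilon^{-2\eta}\sqrt S$ factors. If the root is a leaf, this proves (7) with $2\eta$ in place of $\eta$.

Otherwise, every leaf satisfies $\sqrt S\le C\sqrt S\,(MDS)^{\gamma_*}$. By (3), the sum of $\sqrt S\,(MDS)^{\gamma_*}$ over the two children of a node equals its value at that node. Hence
$$\sum_{\text{leaves}}\sqrt S\le C\,\varepsilon^{-1/2}(MR/\varepsilon)^{\gamma_*}.$$
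There are fewer joining factors than leaves. Replacing $\eta$ by $\eta/2$ proves (7). ∎
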